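# A curse of multiple causes: optimal rates for causal effects with a binary outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong, Yang and Wang showed that mean potential outcomes are identifiable when $p$ treatments follow a Gaussian one-factor model and a binary outcome follows a choice model with a known, non-degenerate, non-probit link. We determine how large a sample this identification requires. We assume that the confounder loads on every treatment, that the parameters obey fixed bounds, and that the dose of interest has Mahalanobis norm at most one. For the logit and robit links, the minimax error from $n$ observations is of order $\min(1,pn^{-1/2})$, and no admissible link has a slower rate. No choice of link brings the required sample size below order $p^{5/4}$. This limit is attained whenever the latent threshold has an atom, in which case the minimax error is of order $\min(1,p^{5/2}n^{-2}+p^{1/4}n^{-1/2})$. We also construct links that realize every exponent between $5/4$ and $2$, apart from the borderline value $3/2$. The upper and lower bounds match without logarithmic factors.

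## 1. Introduction

When several treatments share an unmeasured confounder, each additional treatment helps to reconstruct it. Wang and Blei (2019) proposed to use this for confounding adjustment. D'Amour (2019) and Ogburn et al. (2019) showed that the shared structure alone does not identify causal effects. Later work added auxiliary variables or null treatments (Miao et al., 2023), or turned to sensitivity analysis (Zheng et al., 2021). Kong, Yang and Wang (2022) found a model in which neither step is needed. With Gaussian treatments and a binary choice outcome, and under mild conditions on the loadings, causal effects are identifiable exactly when the latent threshold is neither constant nor normal.

That theorem treats all admissible links alike, and the accompanying estimation theory holds the number $p$ of treatments fixed. Ranganath and Perotte (2018) and D'Amour (2019) pointed out that reconstructing the confounder accurately has a cost, because little variation is left to separate it from the treatments. To our knowledge, this cost has not been determined in the binary choice model.

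The problem amounts to estimating a small Gaussian noise variance inside a high-dimensional binary regression. For the logit link and one regressor, Shklyar (2015) proved that such a variance is identifiable. Yang and Wu (2026) obtained minimax risks for a related logistic model with measurement error. Noise levels and signal strengths without sparsity have been studied by Dicker (2014), Verzelen and Gassiat (2018), Kong and Valiant (2018) and Chen et al. (2024). These results do not cover a vanishing variance observed through an arbitrary link.

In this paper, we find the best and the worst minimax rates over the links allowed by Kong et al., when every treatment is confounded and the parameters are bounded. Uniformly consistent estimation requires $n/p^2\to\infty$ for the logit and robit links. A rough link can do better, but every link requires $n/p^{5/4}\to\infty$, and the exponent $5/4$ is attained. Thus the required sample size always grows faster than the number of parameters, even for a single mean potential outcome.

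## 2. Framework

We observe $n$ independent copies of $(A,Y)$, where $A\in\mathbb R^p$, $p\ge3$, $Y=Y(A)$ and

$$
A=\theta U+\epsilon,\qquad Y(a)=1(T\le \alpha+\beta^{\mathrm T}a+\gamma U). \tag{1}
$$

Here $U\sim N(0,1)$, $\epsilon\sim N\{0,\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)\}$ and $T$ are independent. The link $G$, which is the distribution function of $T$, is known and does not change with $n$ or $p$. Throughout, $T$ is neither constant nor normal. Its characteristic function is $\phi_T$. All other parameters are unknown.

Let $\Sigma=\mathrm{var}(A)$ and $\Omega=\Sigma^{-1}$, and define

$$
K=1+\sum_j\theta_j^2/\sigma_j^2,\qquad \xi=\beta+\gamma\Omega\theta,\qquad \tau^2=\xi^{\mathrm T}\Sigma\xi,\qquad s=\gamma^2/K .
$$

Since $\mathrm{var}(U\mid A)=1/K$, we have $\beta^{\mathrm T}A+\gamma U=\xi^{\mathrm T}A+s^{1/2}Z$, where $Z$ is standard normal and independent of $A$. This is the decomposition used by Kong et al. With $F_v(x)=E\,G(x+v^{1/2}Z)$, it gives

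$$
\mathrm{pr}(Y=1\mid A)=F_s(\alpha+\xi^{\mathrm T}A),\qquad
\psi(a):=E\{Y(a)\}=F_{\gamma^2}(\alpha+\xi^{\mathrm T}a-\gamma\theta^{\mathrm T}\Omega a). \tag{2}
$$

Fix $M\ge2$. We use the following quantitative strengthening of their identification conditions.

- **(A1)** The numbers $|\theta_j|$ and $\sigma_j$ for all $j$, and $\gamma$, lie in $[1/M,M]$, and $\theta_1>0$.
- **(A2)** We have $|\alpha|\le M$ and $\tau\in[1/M,M]$.

Under (A1), $K$ is of order $p$, so the confounder can be reconstructed with vanishing error as $p$ grows.

The minimax error $R(n,p)$ is the infimum of those $\varepsilon$ for which some estimator satisfies

$$
\mathrm{pr}\{|\hat\psi(a)-\psi(a)|>\varepsilon\}\le1/4
$$

for all parameters obeying (A1) and (A2) and all doses with $a^{\mathrm T}\Omega a\le1$. Positive constants $c$ and $C$ may change from line to line. They, and the constants implicit in $\asymp$, depend only on $M$ and on the link and its stated properties.

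## 3. Optimal rates with a binary outcome

One part of our main result uses a condition on the tails of the link.

- **(B1)** For all $x$, $G(x)\{1-G(x)\}\ge c\,e^{-C|x|}$.

**Theorem 1.** *Assume model (1) and conditions (A1) and (A2), with $T$ neither constant nor normal. For all $n\ge1$ and $p\ge3$,*

$$
c\min\left(1,\ \frac{p^{5/2}}{n^2}+\frac{p^{1/4}}{n^{1/2}}\right)\le R(n,p)\le C\min\left(1,\ \frac{p}{n^{1/2}}\right). \tag{3}
$$

*Both sides are attained.*

*(i) If $T$ has an atom, then $R(n,p)$ has the order of the left side.*

*(ii) If (B1) holds and $\int\omega^2|\phi_T(\omega)|^2d\omega<\infty$, then $R(n,p)$ has the order of the right side.*

Part (ii) covers the logit and robit links, whose characteristic functions decay exponentially. Part (i) covers, for example, a threshold that takes two values. Uniformly consistent estimation is possible exactly when $n/p^{5/4}\to\infty$ in case (i), and exactly when $n/p^2\to\infty$ in case (ii).

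We next explain the exponent $5/4$. By (2), learning $\gamma$ requires estimating $s\asymp1/p$ with small relative error. If $T$ has an atom, then $s^{1/2}$ is the width over which the corresponding jump of $G$ is blurred. Error in the estimated index $\xi^{\mathrm T}A$ also blurs the jump. Our bound on the variance of this error is of order $(p/n)^2$. At $n=p^{5/4}$ this equals $p^{-1/2}$, which is far larger than $s$.

The upper bound measures this extra blur and subtracts it. Independent equivariant estimates of the index have nearly orthogonal errors, so the correlations among three of them reveal the extra blur to within $(p/n)^2p^{-1/2}$. About $p$ observations fall in the blurred region, and they determine the total blur with the same accuracy. Multiplying by $K\asymp p$ gives $p^{5/2}/n^2$.

For the lower bound, we perturb the index by a Gaussian prior and compare the binary outcomes with exact measurements of a small random subset of the perturbations. When that subset has fewer than $p$ elements, the unknown coefficients can absorb the noise. The following lemma makes the comparison for every link at once.

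**Lemma 1.** *Let $\eta\in\mathbb R^n$ be a non-singular Gaussian vector whose coordinates have variances at most $w^2$. Let $B_1,\dots,B_n$ be independent of one another and of $\eta$, with densities bounded by one. Let $O$ consist of the pairs $\{B_i,1(B_i\le\eta_i)\}$. Let $O'$ reveal each $\eta_i$ independently with probability $\min(1,28w)$. Then every square-integrable function $\Theta$ of $\eta$ satisfies*

$$
\mathrm{var}\,E(\Theta\mid O)\le \mathrm{var}\,E(\Theta\mid O'). \tag{4}
$$

Comparing experiments one coordinate at a time, in particular with an erasure channel, is an idea from the theory of less noisy channels (Polyanskiy and Wu, 2017, 2020; Makur and Polyanskiy, 2018). A random threshold does not satisfy such a comparison for arbitrary input laws. Lemma 1 holds because all the conditional laws that arise are log-concave.

**Remark 1.** Our lower bounds hold already for $\psi(0)$, even if $\alpha$ and the treatment model are known. The proof gives the same bounds for the contrast $\psi(\theta)-\psi(0)$. In particular, when $n\le cp^{5/4}$, a zero value of this contrast cannot be distinguished reliably from a value of constant size.

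**Remark 2.** Individual coefficients behave differently. The confounding bias $\xi_j-\beta_j=\gamma\theta_j/(\sigma_j^2K)$ is only of order $1/p$. It accumulates when many treatments are changed together, and $\gamma$ also enters (2) through the average over $U$.

To describe links between the two extremes, let $r\in[1/2,2)$ and $\kappa=r-1/2$, and consider two further conditions.

- **(B2)** For all $\omega$, $|\phi_T(\omega)|\le C(1+|\omega|)^{-\kappa}$.
- **(B3)** At some point $x_0$, we have $G(x_0+y)=g_0+g_1y+\Psi(y)+o(|y|^\kappa)$ as $y\to0$ with $y\ne0$. Here $\Psi(y)=c_\pm|y|^\kappa$ for $\pm y>0$, and $\Psi$ does not agree with an affine function on $\mathbb R\setminus\{0\}$.

Condition (B3) is a power singularity of the kind studied in fixed dimension by Ibragimov and Has'minskii (1981). Condition (B2) rules out rougher features elsewhere. If $T$ has an atom, both hold with $r=1/2$. For $r\in[1/2,2]$, put

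$$
t_n=(p/n)^{1/\min(r,1)},\qquad h=(t_n+1/p)^{1/2},\qquad \Delta_r=p\,n^{-1/2}h^{2-r}. \tag{5}
$$

Up to constants, the two sides of (3) are $\min(1,\Delta_{1/2})$ and $\min(1,\Delta_2)$.

**Theorem 2.** *In the setting of Theorem 1, let $r\in[1/2,2)$ with $r\ne1$. Conditions (B1) and (B2) imply $R(n,p)\ge c\min(1,\Delta_r)$. Conditions (B2) and (B3) imply $R(n,p)\le C\min(1,\Delta_r)$. Under all three, $R(n,p)\to0$ if and only if $n/p^{e(r)}\to\infty$, where*

$$
e(r)=1+r/2\quad(r<1),\qquad e(r)=\frac{4-r}{3-r}\quad(r>1).
$$

For an example, multiply a gamma variable of shape $\kappa\in(0,3/2)$ by an independent sign that is positive with probability $2/3$. The resulting $T$ satisfies (B1)–(B3) with $x_0=0$. As $\kappa\neq1/2$ varies, these links give every exponent in $(5/4,2)$ other than $3/2$. For $\kappa=1$ the density of $T$ has a jump, and the required sample size is of order $p^{5/3}$.

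## 4. Discussion

The upper bounds are attained by the following procedure. Separate parts of the sample are used for separate estimates, and the details are in the Appendix.

**Step 1.** Compute three independent, linearly equivariant estimates $\hat\xi_1,\hat\xi_2,\hat\xi_3$ of the direction of $\xi$.

**Step 2.** Let $\hat\varrho_{kl}$ be the sample correlation of $\hat\xi_k^{\mathrm T}A$ and $\hat\xi_l^{\mathrm T}A$, and set $\hat\rho^2=\hat\varrho_{12}\hat\varrho_{13}/\hat\varrho_{23}$.

**Step 3.** Standardize $\hat\xi_1^{\mathrm T}A$ to obtain $W$, and fit $\mathrm{pr}(Y=1\mid W)=F_u(\alpha+bW)$ by moments. Under (B3), re-estimate $u$ from the observations near the singularity.

**Step 4.** Set $\hat s=\hat u-\hat b^2(\hat\rho^{-2}-1)$ and $\hat\gamma^2=\hat K\hat s$, and substitute into (2).

Step 2 applies the classical three-instrument calibration (Grubbs, 1948) to three fitted indices. The use of Gaussian moment identities in Step 3 is in the spirit of Chen et al. (2024).

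Links that are equivalent for identification can therefore differ polynomially in the amount of data they require, and the logit and robit links are at the expensive end. We have not treated the borderline case $r=1$, observed covariates, or sharp constants. For $r<1$, Step 1 searches an exponentially large set, and we do not claim that the optimal rate is attainable in polynomial time.

## Appendix

### Auxiliary lemmas

We write TV for total variation distance. The following lemmas are proved after the theorems.

**Lemma 2.** *Assume (B1) and (B2), and let $|\alpha|\le1$. There is $w\in(0,1]$, depending only on $G$ and $r$, such that (4) holds for every pair $(\Theta,\eta)$ with $E\Theta^2<\infty$ and $\eta\in[-w,w]^n$, when*

$$
O_i=\{X_{0i},1(T_i\le\alpha+X_{0i}+\eta_i)\},\qquad O_i'=(\nu_i,\eta_i+\nu_iN_i).
$$

*Here $X_{0i}$ and $N_i$ are standard normal, $T_i\sim G$, and $\mathrm{pr}(\nu_i\le x)=(x/w)^{2r}$ on $[0,w]$. These variables are independent of one another and of $(\Theta,\eta)$.*

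**Lemma 3.** *Let $X$ be an $n\times d$ standard Gaussian matrix, and let $\eta\mid X\sim N(0,tXX^{\mathrm T}/d+sI)$, where $0<t\le1$ and $s\ge1/(d+1)$. Independently, let the $N_i$ be independent standard normal variables and the $\nu_i\in[0,\infty]$ be independent and identically distributed, with $nE\min(1,t/\nu_1^2)\le d/32$. Suppose we observe $X$, all the $\nu_i$, and $\eta_i+\nu_iN_i$ whenever $\nu_i<\infty$. The Fisher information for $s$ is at most $CnE(t+\nu_1^2)^{-2}$, for an absolute constant $C$.*

**Lemma 4.** *Suppose a family of $C^1$ functions separates the points of a compact box, and at no point is a non-zero vector orthogonal to all their gradients. Then some finite subfamily defines a map $\Lambda$ with $|\Lambda(x)-\Lambda(x')|\ge c|x-x'|$. This inequality persists, with a smaller constant, under sufficiently small $C^1$ perturbations of $\Lambda$.*

For such a map, minimum-distance estimation over the box turns an error in $\Lambda(x)$ into an error of at most the same order in $x$.

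**Lemma 5.** *Assume (A1) and (A2). Let either $r\in(1,2]$, or $r<1$ with (B2) and (B3). Suppose $p/n\to0$, and also $p\to\infty$ if $r<1$. From any fixed fraction of the sample one can compute a vector $\hat\xi$ with two properties. Its law is invariant under the linear maps that preserve the inner product $x^{\mathrm T}\Sigma y$ and fix $\xi$. Its cosine $\rho$ with $\xi$ in this inner product satisfies, uniformly over the parameters,*

$$
1-\rho=O_P(q_n),\qquad q_n=(p/n)h^{2-2\min(r,1)} .
$$

### Proof of the lower bounds in Theorems 1 and 2

We prove $R\ge c\min(1,\Delta_r)$ in three cases:

- (a) the link is arbitrary and $r=1/2$;
- (b) conditions (B1) and (B2) hold and $r\in[1/2,2)\setminus\{1\}$;
- (c) the conditions of Theorem 1(ii) hold and $r=2$.

The error $R$ is non-increasing in $n$, and $\Delta_r\ge c$ at $n=\lceil p^{5/4}\rceil$. We may therefore assume $n\ge p^{5/4}$.

*The two hypotheses.* Take $\theta_j=\sigma_j=1$, so that $K=p+1$, and let $d=p-1$. Put $X_{0i}=\theta^{\mathrm T}A_i/\{p(p+1)\}^{1/2}$. Let $X_i$ contain the coordinates of $A_i$ in an orthonormal basis of $\theta^\perp$. Then $(X_{0i},X_i)$ is standard normal.

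For a number $t\in[0,1/4]$ specified below, draw $g\sim N(0,I_d)$ and define $\xi$ by

$$
\xi^{\mathrm T}A_i=X_{0i}+(t/d)^{1/2}g^{\mathrm T}X_i .
$$

The hypotheses are $s=s_0=1/p$ and $s=s_1=(1+\delta)/p$, where $\delta=c_1\min(1,\Delta_r)$ and $c_1\le1$ is a small constant. Under each, set $\gamma=(Ks)^{1/2}$ and $\beta=\xi-\gamma\Omega\theta$. Condition (A1) holds. Since $\tau^2=1+t|g|^2/d$, the bound on $\tau$ in (A2) fails with prior probability at most $t/3$.

For $v>0$, the density $F_v'$ is analytic and non-constant. By compactness, $\max_{|\alpha|\le1}|F_v''(\alpha)|\ge c$ for $v\in[1,4/3]$. Choose a maximizing $\alpha$ for $v=Ks_0$. Because $\partial_vF_v=F_v''/2$, the two values of $\psi(0)=F_{Ks}(\alpha)$ differ by at least $c\delta$ when $c_1$ is small. Moreover,

$$
\beta^{\mathrm T}\theta=\{p/(p+1)\}^{1/2}\{1-(ps)^{1/2}\}.
$$

Thus $\psi(\theta)-\psi(0)$ is zero under $s_0$ and at most $-c\delta$ under $s_1$, as needed for Remark 1. Neither target depends on $g$.

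Suppose an estimator meets the definition of $R$ with a tolerance below half of this separation. It yields a test whose two error probabilities are each at most $1/4+t/3\le1/3$. It therefore suffices to show that the two laws of the data, averaged over $g$, have $\mathrm{TV}\le1/4$. Under these laws,

$$
Y_i=1(T_i\le\alpha+X_{0i}+\eta_i),\qquad \eta\mid X\sim N(0,tXX^{\mathrm T}/d+sI),
$$

where $X$ has rows $X_i^{\mathrm T}$.

Given $X$, let $\Theta$ be the score of $\eta$ for $s$. An observation $O$ generated from $\eta$ by a mechanism free of $s$ has Fisher information $I(s)=\mathrm{var}\,E(\Theta\mid O)$. Differentiating the probability of an event and applying the Cauchy–Schwarz inequality gives

$$
\mathrm{TV}\le\frac12\int_{s_0}^{s_1}I(s)^{1/2}ds. \tag{6}
$$

Choose a small constant $c_0$, then a large constant $p_0$, and finally $c_1$. Set $t=c_0t_n$ if $r<2$, $p\ge p_0$ and $c_0t_n\ge1/p$. Otherwise set $t=0$. Since $t_n\le1$, in either event

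$$
(\delta/p)\{n(t+1/p)^{r-2}\}^{1/2}\le Cc_1. \tag{7}
$$

*The case $t=0$.* In case (a), reveal the $T_i$ as well, and put $B_i=T_i-\alpha-X_{0i}$. This variable has density bounded by one. Given the pairs $(B_i,Y_i)$, the pairs $(T_i,X_{0i})$ carry no further information about $\eta$. Lemma 1 with $w^2=2/p$ gives $I(s)\le Cnp^{-1/2}s^{-2}\le Cnp^{3/2}$.

In cases (b) and (c), Jensen's inequality and (B1) give $F_s(x)\{1-F_s(x)\}\ge ce^{-C|x|}$. The normal density of $\alpha+X_{0i}$ is at most a constant multiple of this bound. Plancherel's theorem then gives

$$
I(s)\le Cn\int (F_s'')^2\le Cn\int\omega^2|\phi_T(\omega)|^2e^{-s\omega^2}d\omega\le Cnp^{2-r}.
$$

In all three cases, (6) and (7) yield $\mathrm{TV}\le Cc_1$.

*The case $t>0$.* Now $n\le p^2$ and $1/p\le t\le p^{-1/4}$. Below, $o(1)$ denotes a term that tends to zero uniformly as $p\to\infty$. With probability $1-o(1)$, all rows satisfy $|X_i|^2\le2d$. For such $X$, every $\eta_i$ has conditional variance at most $4t$.

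In case (a), reveal the $T_i$ again and apply Lemma 1 conditionally on such an $X$. The comparison experiment is that of Lemma 3, with $\nu_i=0$ with probability $\pi=\min(1,56t^{1/2})$ and $\nu_i=\infty$ otherwise. Its hypothesis holds because $n\pi\le56c_0^{1/2}p$. Its information, averaged over $X$, is at most $Cnt^{-3/2}$. By (6), (7) and Jensen's inequality, $\mathrm{TV}\le o(1)+Cc_1$.

In case (b), take $w$ and $\nu_i$ from Lemma 2. Direct integration gives

$$
E\min(1,t/\nu_1^2)\le Ct^{\min(r,1)},\qquad E(t+\nu_1^2)^{-2}\le Ct^{r-2}.
$$

Lemma 3 applies for small $c_0$. By (6) and (7), the two laws of $(X,O')$ are within total variation distance $Cc_1$.

For $X$ as above, the event $\max_i|\eta_i|>w$ has probability at most $2n\exp\{-w^2/(8t)\}=o(1)$. Under each hypothesis, condition $\eta$ on the complement of this event. Apply Lemma 2, now with $\Theta=\pm1$ the label of a uniformly chosen hypothesis. For any observation $O$, the distance between its two laws equals $E|E(\Theta\mid O)|$. Hence $\mathrm{var}\,E(\Theta\mid O)$ lies between the square of that distance and the distance itself. Removing the conditioning and averaging over $X$ gives

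$$
\mathrm{TV}\le o(1)+\{Cc_1+o(1)\}^{1/2}.
$$

Taking $p_0$ large and $c_1$ small completes the proof. $\square$

### Proof of the upper bounds in Theorems 1 and 2

We prove $R\le C\Delta_r$ for every link when $r=2$, and under (B2) and (B3) when $r<2$ and $r\ne1$. Since $R\le1$, a failure of this bound would occur along a sequence with $\Delta_r\to0$, and hence with $p/n\to0$. It suffices to show that, along any such sequence and for any admissible parameters and doses, our estimator has error $O_P(\Delta_r)$ outside an event of probability $0.01+o(1)$.

If $p$ is bounded, then $\Delta_r\asymp\Delta_2$ and we use the estimator for $r=2$. For $r<2$ we may therefore assume $p\to\infty$, so that $h\to0$. In all cases $h\le1$ eventually. Using $p/n\le h^{2\min(r,1)}$, we obtain

$$
q_n\le h^2,\qquad q_np^{-1/2}\le h^{2-r}n^{-1/2},\qquad n^{-1/2}\le\Delta_r. \tag{8}
$$

Split the sample into a fixed number of blocks of comparable size. Each estimate below uses a new block.

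*Calibration.* Take three independent estimates from Lemma 5, with cosines $\rho_1,\rho_2,\rho_3$. Given the cosines, their components orthogonal to $\xi$ have independent uniform directions in a space of dimension $p-1$. The inner product of two such directions has mean square $1/(p-1)$. The population correlations of the fitted indices therefore satisfy

$$
\varrho_{kl}=\rho_k\rho_l+O_P(q_np^{-1/2}),\qquad 1-\varrho_{kl}=O_P(q_n).
$$

A Gaussian sample correlation has error $O_P\{(1-\varrho^2)n^{-1/2}\}$, uniformly in $\varrho$. As $n\ge p$ eventually,

$$
\hat\rho^2=\rho_1^2+O_P(q_np^{-1/2}). \tag{9}
$$

*Global moments.* Condition on $\hat\xi_1$, and let $W$ be $\hat\xi_1^{\mathrm T}A$ divided by its standard deviation. With $b=\tau\rho_1$ and $v=\tau^2+s$, joint normality gives

$$
\mathrm{pr}(Y=1\mid W)=F_u(\alpha+bW),\qquad u=v-b^2=s+b^2(\rho_1^{-2}-1). \tag{10}
$$

For the Hermite polynomials $\mathrm{He}_j$, Gaussian integration by parts gives

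$$
E\{Y\mathrm{He}_j(W)\}=b^jF_v^{(j)}(\alpha),\qquad j\ge0. \tag{11}
$$

We check the hypotheses of Lemma 4 for these functions of $(\alpha,b,v)$ on $[-M,M]\times[1/(2M),M]\times[M^{-2},2M^2]$. They are the derivatives at zero of the entire function $x\mapsto F_v(\alpha+bx)$, so they determine the law of $(T-\alpha+v^{1/2}Z)/b$. Lemma 1 of Kong et al. (2022) states that this law determines $(\alpha,b,v)$, for $b>0$, when $T$ is neither constant nor normal.

If a vector $(\dot\alpha,\dot b,\dot v)$ is orthogonal to all the gradients, analyticity gives

$$
(\dot\alpha+\dot bx)F_v'(\alpha+bx)+\dot vF_v''(\alpha+bx)/2=0\qquad(x\in\mathbb R).
$$

If $\dot v\ne0$, then $\log F_v'$ is quadratic, so $T+v^{1/2}Z$ is normal. Dividing characteristic functions shows that $T$ is normal or constant, which is excluded. Thus $\dot v=0$, and then $\dot\alpha=\dot b=0$.

Estimating the standard deviation replaces $W$ by $\hat W=\{1+O_P(n^{-1/2})\}W$. Each moment in (11) is then estimated with error $O_P(n^{-1/2})$. Lemma 4 gives estimates $(\hat\alpha,\hat b,\hat v)$ with the same error. For $r=2$, the choice $\hat u=\hat v-\hat b^2$ satisfies

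$$
\hat u-u=O_P(h^{2-r}n^{-1/2}). \tag{12}
$$

*Local moments.* We now obtain (12) for $r<2$. By (8), (10) and Lemma 5, there is a fixed $L$ such that $z=u/h^2\in[0,L]$ with probability at least $0.99-o(1)$. We work on this event.

Put $\hat S=\hat\alpha+\hat b\hat W$. Conditionally on the earlier blocks, there are numbers $\lambda$ and $\zeta$ such that

$$
\alpha+bW-x_0=\lambda(\hat S-x_0)+h\zeta .
$$

They satisfy $\lambda=1+O_P(n^{-1/2})$ and $\zeta=O_P(n^{-1/2}/h)=o_P(1)$, because $nh^2\ge n/p\to\infty$. Let $\hat\varphi$ be the $N(\hat\alpha,\hat b^2)$ density. On a fixed neighbourhood of $x_0$, it is bounded away from zero and agrees with the conditional density of $\hat S$ up to a factor $1+O_P(n^{-1/2})$.

For a smooth compactly supported function $\chi$, let $\hat\Lambda_\chi$ be the block average of

$$
h^{-1-\kappa}\,Y_i\,\chi''\{(\hat S_i-x_0)/h\}\big/\hat\varphi(\hat S_i).
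$$

Its conditional variance is $O_P(n^{-1}h^{-2r})$. Define $\Psi_h(y)=h^{-\kappa}\{G(x_0+hy)-g_0-g_1hy\}$. Since $\chi''$ integrates affine functions to zero, the conditional mean of $\hat\Lambda_\chi$ differs by $O_P(h^{-\kappa}n^{-1/2})$ from

$$
\Lambda_{\chi,h}(\zeta,z,\lambda)=\int\Psi_h(y)\,\lambda^{-1}E\chi''\{(y-\zeta-z^{1/2}Z)/\lambda\}\,dy.
$$

By (B3), $\Psi_h\to\Psi$ almost everywhere and $|\Psi_h(y)|\le C(1+y^2)$. The kernel multiplying $\Psi_h$, and its first derivatives in $(\zeta,z,\lambda)$, decay faster than any power of $y$, uniformly on $[-1,1]\times[0,L]\times[1/2,2]$. For the derivative in $z$, including at $z=0$, this follows from the heat equation. By dominated convergence, $\Lambda_{\chi,h}$ converges in $C^1$ to the function $\Lambda_\chi$ defined with $\Psi$ in place of $\Psi_h$. In particular, its derivative in $\lambda$ is bounded, and

$$
\hat\Lambda_\chi=\Lambda_{\chi,h}(\zeta,z,1)+O_P(h^{-r}n^{-1/2}). \tag{13}
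$$

The distribution $\Psi''$ is non-zero and homogeneous of degree $\kappa-2<0$, so it is not a polynomial. Its Fourier transform is therefore homogeneous and not supported at the origin, and its support contains a half-line. As $\chi$ varies, the values $\Lambda_\chi(\zeta,z,1)$ determine the product of this transform with $\exp(i\zeta\omega-z\omega^2/2)$. They thus determine $(\zeta,z)$. Likewise, a vector $(\dot\zeta,\dot z)$ orthogonal to all their gradients makes $i\dot\zeta\omega-\dot z\omega^2/2$ vanish on a half-line, so it is zero.

Lemma 4 now provides a fixed finite set of functions $\chi$ that works for all small $h$. Minimum-distance estimation from (13) gives $\hat z-z=O_P(h^{-r}n^{-1/2})$. Hence $\hat u=h^2\hat z$ satisfies (12).

*The causal parameter.* Equations (8)–(10) and (12) show that the estimate in Step 4 satisfies $\hat s-s=O_P(\Delta_r/p)$. Estimate the treatment model from the identities

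$$
\theta_1^2=\Sigma_{12}\Sigma_{13}/\Sigma_{23},\qquad \theta_j=\Sigma_{1j}/\theta_1\ \ (j\ge2),\qquad \sigma_j^2=\Sigma_{jj}-\theta_j^2,
$$

projecting each estimate onto its allowed range. Each has mean squared error $O(1/n)$, uniformly in $j$, so $\hat K/K=1+O_P(n^{-1/2})$. After projection onto $[M^{-2},M^2]$, the estimate $\hat\gamma^2=\hat K\hat s$ has error $O_P(\Delta_r)$.

It remains to estimate the two linear terms in (2). Let $\mu=E(YA)$, and let $e_1$ be the first coordinate vector. Stein's identity and the relation $\theta_1\theta=\Sigma e_1-\sigma_1^2e_1$ give

$$
\xi^{\mathrm T}a=\mu^{\mathrm T}\Omega a/F_v'(\alpha),\qquad \theta^{\mathrm T}\Omega a=(a_1-\sigma_1^2e_1^{\mathrm T}\Omega a)/\theta_1. \tag{14}
$$

On a block of size $m$, let $\hat\Omega=(m-p)(\sum_iA_iA_i^{\mathrm T})^{-1}$. For fixed $x\neq0$, the ratio $x^{\mathrm T}\hat\Omega x/x^{\mathrm T}\Omega x$ is distributed as $(m-p)/\chi^2_{m-p+1}$. By polarization, $x^{\mathrm T}(\hat\Omega-\Omega)a=O_P(n^{-1/2})$ whenever $x$ is independent of the block and $x^{\mathrm T}\Omega x=O_P(1)$.

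This applies to $e_1$ and to an independent sample mean $\hat\mu$. Also, $\mathrm{var}(\hat\mu^{\mathrm T}\Omega a)\le C/n$. Both quantities in (14) are therefore estimated with error $O_P(n^{-1/2})$. Finally, $F_{\gamma^2}(x)$ is Lipschitz in $(\gamma,x)$ for $\gamma\in[1/M,M]$, so substitution into (2) gives error $O_P(\Delta_r)$.

For the consistency statement in Theorem 2, note that

$$
\Delta_r\asymp pn^{-1/2}t_n^{1-r/2}+(p^r/n)^{1/2}.
$$

The first term is a positive power of $p^{e(r)}/n$, and $e(r)\ge r$. $\square$

### Proof of Lemma 1

Replace the observations one at a time. Let $\mathcal H_i=(O_1',\dots,O_{i-1}',O_{i+1},\dots,O_n)$, and for a fixed value of $\mathcal H_i$ put $f(\eta_i)=E(\Theta\mid\mathcal H_i,\eta_i)$. Then $E(\Theta\mid\mathcal H_i,O_i)=E\{f(\eta_i)\mid\mathcal H_i,O_i\}$, and the same holds with $O_i'$. By the law of total variance, it suffices to prove

$$
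\mathrm{var}\,E\{f(V)\mid O_i\}\le\mathrm{var}\,E\{f(V)\mid O_i'\} \tag{15}
$$

when the input $V$ has the conditional law of $\eta_i$ given $\mathcal H_i$. We may assume $Ef(V)=0$.

This law is a marginal of a Gaussian law that has been conditioned on some coordinates and restricted to a convex set. Marginals of log-concave laws are log-concave, and restricting a Gaussian law to a convex set cannot increase the variance of a linear form (Brascamp and Lieb, 1976). Thus $V$ has a log-concave density $q$ and variance at most $w^2$.

Let $Q$ be its distribution function. The function $q\circ Q^{-1}$ is concave on $(0,1)$, since its derivative is the non-increasing function $(\log q)'\circ Q^{-1}$. Its supremum is at least $1/(12^{1/2}w)$, because the uniform law minimizes variance among densities with a given bound. Therefore

$$
q\{Q^{-1}(y)\}\ge\min(y,1-y)/(12^{1/2}w).
$$

Put $\tilde f=f\circ Q^{-1}$. Bounding the density of $B_i$ by one and substituting $y=Q(x)$, we find that the left side of (15) is at most

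$$
\int_0^1\frac{(\int_0^y\tilde f)^2}{y(1-y)\,q\{Q^{-1}(y)\}}\,dy
\le2\cdot12^{1/2}w\int_0^1\frac{(\int_0^y\tilde f)^2}{\min(y,1-y)^2}\,dy
\le28w\int_0^1\tilde f^2 .
$$

The last step applies Hardy's inequality, with constant four, to each half of the interval, using $\int_0^y\tilde f=-\int_y^1\tilde f$. The left side of (15) is also at most $\mathrm{var}\,f(V)$. The right side equals $\min(1,28w)\,\mathrm{var}\,f(V)$, which proves (15). $\square$

### Proof of Lemma 2

By the same replacement argument, it suffices to prove (15) for every law of $V$ on $[-w,w]$ and every centred square-integrable $f$. The constants in this proof do not depend on $w\le1$. Define

$$
\phi_f(\omega)=E\{f(V)e^{i\omega V}\},\qquad \mathcal E=w\int|\phi_f(\omega)|^2(1+w|\omega|)^{-2r-1}d\omega .
$$

Given $\nu_i$, the density of $V+\nu_iN_i$ is at most $1/\nu_i$. Plancherel's theorem gives

$$
\mathrm{var}\,E\{f(V)\mid O_i'\}\ge c\int|\phi_f(\omega)|^2E(\nu_ie^{-\nu_i^2\omega^2})\,d\omega\ge c\,\mathcal E. \tag{16}
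$$

For the second inequality, restrict the expectation to $\nu_i\le\min(w,1/|\omega|)$.

Let $\bar G(x)=EG(x+V)$, and let $\varphi$ be the standard normal density. By (B1), $\varphi(x-\alpha)\le C\bar G(x)\{1-\bar G(x)\}$. Hence

$$
\mathrm{var}\,E\{f(V)\mid O_i\}=\int\frac{[E\{f(V)G(x+V)\}]^2}{\bar G(x)\{1-\bar G(x)\}}\varphi(x-\alpha)\,dx
\le C\int\frac{|\phi_f(\omega)\phi_T(\omega)|^2}{\omega^2}\,d\omega. \tag{17}
$$

By (B2), the frequencies $|\omega|>1/w$ contribute at most $Cw^{2r}\mathcal E$.

For $|\omega|\le1/w$, fix a smooth compactly supported $\chi$ equal to one on $[-1,1]$, and put $k(y)=(e^{iw\omega y}-1)\chi(y)$. Since $f$ is centred, $\phi_f(\omega)=E\{f(V)k(V/w)\}$. The Sobolev norm of $k$ of order $r+1/2$ is at most $Cw|\omega|$. Fourier inversion and the Cauchy–Schwarz inequality then give $|\phi_f(\omega)|^2\le Cw^2\omega^2\mathcal E$. These frequencies contribute at most $Cw\mathcal E$ to (17).

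As $2r\ge1$, the right side of (17) is at most $Cw\mathcal E$. For small enough $w$, comparison with (16) proves (15). $\square$

### Proof of Lemma 3

Discard the rows with $\nu_i=\infty$. Given $X$ and the $\nu_i$, the information is $\mathrm{tr}(\Gamma^{-2})/2$, where $\Gamma=tXX^{\mathrm T}/d+\mathrm{diag}(s+\nu_i^2)$. Put $\lambda_i=\min(1,t/\nu_i^2)$ and $J=\{i:\nu_i^2\le t\}$. Consider the event

$$
\sum_i\lambda_i\le d/16,\qquad X_JX_J^{\mathrm T}\succeq (d/4)I,\qquad \|\mathrm{diag}(\lambda_i^{1/2})X\|\le2d^{1/2}.
$$

Conditionally on any single $\nu_i$, this event fails with probability at most $Ce^{-cd}$. For the first requirement this is Bernstein's inequality. Given the first, we have $|J|\le d/16$, and the other two follow from Gaussian concentration and the inequalities of Gordon (1985):

$$
E\,s_{\min}(X_J)\ge d^{1/2}-|J|^{1/2},\qquad E\|DX\|\le\|D\|d^{1/2}+\|D\|_{\mathrm F}.
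$$

Here $s_{\min}$ is the least singular value and $D$ is any fixed diagonal matrix.

On this event, every vector $y$ satisfies

$$
t|y_J|^2\le\frac{4t}{d}|X_J^{\mathrm T}y_J|^2
\le\frac{8t}{d}|X^{\mathrm T}y|^2+\frac{8t}{d}|X_{J^c}^{\mathrm T}y_{J^c}|^2
\le\frac{8t}{d}|X^{\mathrm T}y|^2+32\sum_i\nu_i^2y_i^2 .
$$

The last expression is at most $32y^{\mathrm T}\Gamma y$. Consequently $\mathrm{diag}(t+\nu_i^2)\preceq34\Gamma$, and monotonicity of eigenvalues gives $\mathrm{tr}(\Gamma^{-2})\le34^2\sum_i(t+\nu_i^2)^{-2}$.

Off the event, use

$$
\mathrm{tr}(\Gamma^{-2})\le\sum_i(s+\nu_i^2)^{-2}\le(d+1)^2\sum_i(t+\nu_i^2)^{-2}.
$$

Taking expectations term by term proves the lemma, because $(d+1)^2e^{-cd}$ is bounded. $\square$

### Proof of Lemma 4

Consider the triples $(x,x',e)$ with $x,x'$ in the box, $|e|=1$ and $x'-x=|x'-x|e$. They form a compact set. To each function $f$ in the family, attach the continuous function

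$$
(x,x',e)\mapsto\int_0^1e^{\mathrm T}\nabla f\{x+y(x'-x)\}\,dy .
$$

For $x\ne x'$ it equals $\{f(x')-f(x)\}/|x'-x|$. By hypothesis, at each triple at least one of these functions is non-zero. A finite subcover gives a finite subfamily whose largest absolute value is bounded away from zero. A small uniform change in the gradients preserves this bound. $\square$

### Proof of Lemma 5

If $r>1$, take $\hat\xi=\hat\Sigma^{-1}\hat\mu$, where $\hat\Sigma$ and $\hat\mu$ are the sample means of $AA^{\mathrm T}$ and $YA$. This estimate is equivariant under invertible linear maps of $A$, which gives the invariance. In coordinates where $\Sigma=I$, both $\|\hat\Sigma-I\|^2$ and $|\hat\mu-\mu|^2$ are $O_P(p/n)$. Also, $\mu=F'_{\tau^2+s}(\alpha)\xi$ has length bounded away from zero. Hence $1-\rho=O_P(p/n)$.

For $r<1$ we use least squares over a net, with the local counting argument of Le Cam (1973).

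*A distance bound.* Let $S=\alpha+\beta^{\mathrm T}A+\gamma U$. Let $S'$ be jointly normal with $S$, with bounded mean and with variance bounded above and away from zero. Put $\vartheta=\{1-\mathrm{corr}(S,S')^2\}^{1/2}$ if the correlation is positive, and $\vartheta=1$ otherwise. We claim that

$$
c\,\vartheta^{2r}\le E\{G(S)-G(S')\}^2\le C\{E(S-S')^2\}^r. \tag{18}
$$

For the upper bound, (B2) and Plancherel's theorem give $\int\{G(x+y)-G(x-y)\}^2dx\le Cy^{2r}$ for $y>0$. Let $D^2=E(S-S')^2$. Regression on $S$ gives $|S'-S|\le CD(1+|S|+|Z'|)$, with $Z'$ standard normal and independent of $S$. On $j\le|S|<j+1$, the density of $S$ is at most $Ce^{-cj^2}$. By monotonicity of $G$, the middle term of (18) is at most

$$
C\sum_{j\ge0}e^{-cj^2}E\{D(2+j+|Z'|)\}^{2r}\le CD^{2r}.
$$

For the lower bound, suppose first that the correlation is not positive. Then $\mathrm{cov}\{G(S),G(S')\}\le0$, so the middle term is at least $\mathrm{var}\,G(S)\ge c$.

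Otherwise, we may assume $\vartheta>0$. Monotonicity and (B3), with $\kappa<1/2$, imply $G(x_0+\vartheta)-G(x_0-\vartheta)\ge c\vartheta^\kappa$. Given $S$, the variable $S'$ has standard deviation of order $\vartheta$ and an affine mean with bounded slope. If $E(S'\mid S=x_0)\ge x_0$, the event

$$
x_0-2\vartheta\le S\le x_0-\vartheta,\qquad S'\ge x_0+\vartheta
$$

therefore has probability at least $c\vartheta$. In the opposite case, its reflection about $x_0$ does. The middle term is at least $c\vartheta^{1+2\kappa}$, which proves (18).

*A preliminary estimate.* Let $n'\asymp n$ be the number of observations available, and put

$$
m=\min(\lfloor n'/2\rfloor,\lceil p^{1+r}\rceil),\qquad h_0=(p/m)^{1/(2r)}.
$$

Then $m/p\to\infty$ and $h_0^2\ge c/p$. Compute $\hat\Sigma$ from $m$ observations, draw a uniformly distributed orthogonal matrix $H$, and set $\tilde A=H\hat\Sigma^{-1/2}A$. With probability at least $1-Ce^{-cp}$, the conditional covariance of $\tilde A$ lies between $I/2$ and $2I$. We condition on $\hat\Sigma$ and $H$, and assume that it does.

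Consider candidates $S'=\alpha'+b'e^{\mathrm T}\tilde A$. The vector $e$ ranges over a fixed maximal $h_0$-separated subset of the unit sphere, and $(\alpha',b')$ over an $h_0$-grid of $[-M,M]\times[1/(2M),2M]$. On $m$ new observations, minimize $\sum_i\{Y_i-G(S_i')\}^2$, breaking ties in a fixed order. Return $\tilde\xi=\hat\Sigma^{-1/2}H^{\mathrm T}\hat e$.

An invertible linear change of $A$ changes the whitened data by an orthogonal matrix, which $H$ absorbs. Thus $\tilde\xi$ is equivariant in law and has the required invariance.

The loss difference $\{Y-G(S')\}^2-\{Y-G(S)\}^2$ is bounded by one in absolute value. Its mean is the middle term of (18), and its variance is at most four times its mean. Some candidate has $E(S-S')^2\le Ch_0^2+s\le Ch_0^2$. By Bernstein's inequality, its average loss difference is at most $Ch_0^{2r}$, except with probability $e^{-cp}$.

There are at most $Ch_0^{-2}(C2^j)^p$ candidates with $2^jh_0<\vartheta\le2^{j+1}h_0$. Indeed, their vectors $e$ lie within distance $C2^jh_0$ of the true direction, and a volume bound applies. By (18) and Bernstein's inequality, each has average loss difference at least $c4^{jr}h_0^{2r}$, except with probability $\exp(-c4^{jr}p)$. For a sufficiently large fixed $j_0$,

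$$
\sum_{j\ge j_0}Ch_0^{-2}(C2^j)^p\exp(-c4^{jr}p)\le e^{-p}.
$$

The minimizer therefore has $\vartheta\le Ch_0$, except with probability $Ce^{-cp}$.

*Averaging.* Measure lengths in the inner product defined by $\Sigma$. Outside the exceptional events, and for large $p$, the component of $\tilde\xi$ along $\xi/\tau$ is at least $1/2$, and its orthogonal component has length at most $Ch_0$. In all cases $\tilde\xi^{\mathrm T}\Sigma\tilde\xi\le\mathrm{tr}(\hat\Sigma^{-1}\Sigma)$. This trace has second moment at most $Cp^2$, by the moments of the inverse chi-squared law. By the Cauchy–Schwarz inequality, the orthogonal component has mean square at most $Ch_0^2$, and the expected shortfall of the parallel component below $1/2$ tends to zero.

Let $\hat\xi$ be the average of $\lfloor n'/(2m)\rfloor$ independent copies of $\tilde\xi$. Its law has the same invariance, and its parallel component exceeds $1/4$ with probability tending to one. By invariance, the orthogonal components of the copies have mean zero. Their average thus has mean square at most

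$$
Ch_0^2m/n\le C\max(t_n,\ p^r/n)\le Cq_n .
$$

Markov's inequality completes the proof. $\square$

## References

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 366–389.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding: counterexamples, impossibility, and alternatives. arXiv:1902.10286.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101, 269–284.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 265–289.

Grubbs, F. E. (1948). On estimating precision of measuring instruments and product variability. *J. Am. Statist. Assoc.* 43, 243–264.

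Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Kong, D., Yang, S. and Wang, L. (2022). Identifiability of causal effects with multiple causes and a binary outcome. *Biometrika* 109, 265–272. arXiv:1907.13323.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.

Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* 64, 5704–5725.

Miao, W., Hu, W., Ogburn, E. L. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. *J. Am. Statist. Assoc.* 118, 1953–1967.

Ogburn, E. L., Shpitser, I. and Tchetgen Tchetgen, E. J. (2019). Comment on "Blessings of multiple causes". arXiv:1910.05438.

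Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 211–249. Springer.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Statist. Learn.* 2, 1–24.

Ranganath, R. and Perotte, A. (2018). Multiple causal inference with latent confounding. arXiv:1805.08273.

Shklyar, S. (2015). Identifiability of logistic regression with homoscedastic error: Berkson model. *Mod. Stoch. Theory Appl.* 2, 131–146.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24, 3683–3710.

Wang, Y. and Blei, D. M. (2019). The blessings of multiple causes. *J. Am. Statist. Assoc.* 114, 1574–1596.

Yang, K. and Wu, Y. (2026). Exact global minimax risk near nonidentification. arXiv:2610.32546.

Zheng, J., D'Amour, A. and Franks, A. (2021). Copula-based sensitivity analysis for multi-treatment causal inference with unobserved confounding. arXiv:2102.09412.
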